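# Minimax Duality for the Entire Capacity Region, With and Without Entanglement

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The sum capacity of a Gaussian vector broadcast channel is the value of a concave–convex game between a transmit covariance and a least favorable noise covariance, and the dual of this game is the reciprocal multiple-access channel. This paper extends that result to the entire private-message capacity region. The extension holds for any number of users and antennas, and for any compact convex constraint on the average transmit covariance that admits a positive definite matrix. Each group of receivers is given its own cooperative link, and the links share one input budget and one noise budget. For a single positive definite linear constraint and positive rate weights, all least favorable noises are found explicitly. The same formula is shown to give the capacity region when the terminals share an arbitrary finite-dimensional entangled state. The uplink behaves differently. Under a sum power constraint $P$, its entanglement-assisted capacity region lies between the downlink regions at powers $P$ and $eP$, whatever the number of users and antennas. It equals the downlink region at every power if and only if the users' channels are mutually orthogonal. Entanglement strictly increases the sum capacity even of the symmetric two-user scalar Gaussian multiple-access channel.**

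*Index Terms*—**Broadcast channel, capacity region, entanglement, least favorable noise, minimax optimization, multiple-access channel, uplink–downlink duality.**

## I. INTRODUCTION

A transmitter with $m$ antennas sends independent messages to $K$ receivers over the real Gaussian vector broadcast channel

$$\mathbf Y_k=H_k\mathbf X+\mathbf Z_k,\qquad \mathbf Z_k\sim\mathcal N(0,I),\quad k=1,\dots,K. \tag{1}$$

Reversing every link produces the reciprocal multiple-access channel

$$\hat{\mathbf Y}=\sum_{k=1}^K H_k^T\hat{\mathbf X}_k+\hat{\mathbf Z}. \tag{2}$$

These are the downlink and the uplink. For a set $A$ of users, let $H_A$ be the stack of the matrices $H_k$, $k\in A$, and let $R(A)=\sum_{k\in A}R_k$ be their total rate. Write $[k]=\{1,\dots,k\}$ and, with natural logarithms,

$$c(H,S,Z)=\frac12\log\frac{|HSH^T+Z|}{|Z|}. \tag{3}$$

When the input covariance is confined to a convex set $\mathcal S$, the downlink sum capacity is

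$$\max_{S\in\mathcal S}\ \inf_{Z\succ0,\ Z(k,k)=I}\ c(H_{[K]},S,Z), \tag{4}$$

where $Z(k,k)$ is the $k$th diagonal block. Yu [1] showed that, under linear input constraints, the Lagrangian dual of (4) is the uplink sum capacity problem. He also expressed the saddle points of (4) through the uplink solution.

This paper shows that a game of the same kind describes every point of the capacity region. Divide the input covariance among the groups $A$ as $\sum_A S_A$. Divide the unit noise of each receiver among the groups that contain it, allowing any correlation inside a group, and let $Z_A$ be the noise covariance of group $A$. A rate tuple is achievable exactly when every division of the noise can be answered by a division of the input with

$$R(A)\le c(H_A,S_A,Z_A)\qquad\text{for all }A. \tag{5}$$

This description remains exact for a larger class of codes, in which the terminals share quantum entanglement. For such codes the equality of the uplink and downlink capacity regions generally fails, although it survives up to a universal factor in power.

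### A. Literature Review

Formula (4) rests on Sato's bound [2] and was established in [3]–[6]. The dirty-paper region equals the uplink capacity region [5], and Weingarten, Steinberg and Shamai [7] proved that it is the downlink capacity region. Mohseni and Cioffi [8] gave another converse, in which a degraded channel is built from the uplink optimality conditions.

Duality has since been extended to per-antenna constraints [9], and to multiple linear constraints and nonlinear convex constraints [10]. Dotzler, Riemensberger and Utschick [11] obtained a minimax duality for interference networks with conic constraints on both signal and noise. Singular least favorable noise in (4) is revisited in [12].

Away from the sum capacity, these works describe the downlink by dirty-paper rates, which are not concave in the input covariances. The same is true of the noise-correlation bounds of [13], [14]. The most recent treatment is by Shen and Yu [15]. They state that the minimax formulation of [1] is specific to the sum capacity and does not generalize to the capacity region. In its place, they match the Karush–Kuhn–Tucker (KKT) conditions of the nonconvex dirty-paper problem with those of the uplink, layer by layer, under linear constraints.

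Applying Sato's bound to each group separately is not tight. For discrete memoryless broadcast channels, Yao and Jafar [16] showed that it gives instead the capacity region with non-signaling assistance. Entanglement lies between no assistance and non-signaling assistance. It is known to enlarge the capacity regions of multiple-access channels built from nonlocal games [17], [18], and non-signaling assistance enlarges that of the binary adder channel [19]. We are not aware of earlier results on entanglement for the Gaussian channels (1) and (2).

### B. Overview of Main Results

Section II proves a minimax duality for families of links with convex budgets (Theorem 1). It is elementary and close in spirit to [11].

Section III applies it to obtain the representation (5) and a concave–convex game for every weighted sum capacity (Theorem 2). The uplink side of that theorem is essentially known [9]–[11]; the downlink game is the new part. For one positive definite linear constraint and positive weights, Theorem 3 identifies all least favorable noises.

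Section IV allows finite-dimensional entanglement. The downlink region does not change (Theorem 4). Under a sum power constraint, the uplink gains at most a factor $e$ in power (Theorem 5). For positive weights, it gains strictly whenever two optimal received signals are not orthogonal (Theorem 6). We do not determine the assisted uplink region exactly, and we do not claim that $e$ is the best constant.

Section V concludes the paper. Three proofs are deferred to the appendices.

## II. DUALITY FOR FAMILIES OF GAUSSIAN LINKS

Consider finitely many links with channel matrices $H_a$. Covariances now form tuples $S=(S_a)$, ordered componentwise, with $\langle Q,S\rangle=\sum_a\operatorname{tr}(Q_aS_a)$.

A *constraint set* is a compact convex set $\mathcal S$ of positive semidefinite tuples that contains a positive definite tuple and is downward closed: $0\preceq S'\preceq S\in\mathcal S$ implies $S'\in\mathcal S$. Its *polar* is

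$$\mathcal S^\circ=\{Q\succeq0:\ \langle Q,S\rangle\le1\text{ for all }S\in\mathcal S\}. \tag{6}$$

The polar is again a constraint set, and $\mathcal S^{\circ\circ}=\mathcal S$. To see the latter, note that a positive semidefinite tuple outside $\mathcal S$ lies outside the closed convex set $\mathcal S^-=\{S-D:S\in\mathcal S,\ D\succeq0\}$. A strictly separating functional must be positive semidefinite, and it can be scaled to have maximum $1$ on $\mathcal S$.

*Lemma 1:* Let $\mathcal S$ be a constraint set and $\mathcal V$ a convex set of positive semidefinite tuples. Suppose that $\inf_{S\in\mathcal V}\langle Q,S\rangle\le1$ for every positive definite $Q\in\mathcal S^\circ$. Then $\mathcal V$ meets $(1+\eta)\mathcal S$ for every $\eta>0$. If $\mathcal V$ is closed, it meets $\mathcal S$.

*Proof:* If $\mathcal V$ misses $(1+\eta)\mathcal S$, it also misses $(1+\eta)\mathcal S^-$. Separation and scaling give $Q\in\mathcal S^\circ$ with $\langle Q,S\rangle\ge1+\eta$ on $\mathcal V$. Moving $Q$ slightly toward a positive definite element of $\mathcal S^\circ$ contradicts the hypothesis. The last statement follows by compactness. $\square$

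Let $\mathcal T$ be a closed convex set of target rate vectors $(r_a)$ that is upward closed. For $Q\succ0$ and $Z\succ0$, define the least cost of reaching the target:

$$p(Q,Z)=\inf\big\{\langle Q,S\rangle:\ S\succeq0,\ (c(H_a,S_a,Z_a))_a\in\mathcal T\big\}. \tag{7}$$

After the noise and the cost are whitened, link $a$ has channel matrix $Z_a^{-1/2}H_aQ_a^{-1/2}$. The reversed link, with channel $H_a^T$, noise $Q_a$ and cost matrix $Z_a$, whitens to the transpose of this matrix. The two have the same nonzero singular values, hence the same capacity at each power [20]. So (7) is unchanged when $(H,Q,Z)$ is replaced by $(H^T,Z,Q)$. Lemma 1 carries this symmetry over to convex constraints.

*Theorem 1:* Let $\mathcal S$ and $\mathcal Z$ be constraint sets for the inputs and the noises, and let $\mathcal T$ be as above. The following are equivalent.

1. For every positive definite $Z\in\mathcal Z$ there is $S\in\mathcal S$ with $(c(H_a,S_a,Z_a))_a\in\mathcal T$.
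2. For every positive definite $Q\in\mathcal S^\circ$ there is $\Psi\in\mathcal Z^\circ$ with $(c(H_a^T,\Psi_a,Q_a))_a\in\mathcal T$.

In particular, for all weights $\Delta_a\ge0$,

$$\inf_{0\prec Z\in\mathcal Z}\ \max_{S\in\mathcal S}\ \sum_a\Delta_a c(H_a,S_a,Z_a)=\inf_{0\prec Q\in\mathcal S^\circ}\ \max_{\Psi\in\mathcal Z^\circ}\ \sum_a\Delta_a c(H_a^T,\Psi_a,Q_a). \tag{8}$$

On each side, the infimum and the maximum may be interchanged.

*Proof:* The feasible set in (7) is closed and convex, because $c$ is concave in $S$. By Lemma 1, the first statement says that $p(Q,Z)\le1$ for all positive definite $Q\in\mathcal S^\circ$ and $Z\in\mathcal Z$. By the symmetry of $p$ and $\mathcal Z^{\circ\circ}=\mathcal Z$, the second statement says the same.

The targets $\{r:\sum_a\Delta_ar_a\ge w\}$ give (8). Since $c$ is convex in $Z$ [21], the interchange follows from Sion's minimax theorem. $\square$

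For example, take one link with constraints $\operatorname{tr}(Q_xS)\le1$ and $\operatorname{tr}(Q_zZ)\le1$, where $Q_x,Q_z\succ0$. The polars are $\{0\preceq Q\preceq Q_x\}$ and $\{0\preceq\Psi\preceq Q_z\}$, so the value is $c(H^T,Q_z,Q_x)$. This is the exchange of constraints and covariances found in [1, Theorem 1]. In (8), the dual constraints can be written down without first solving the primal problem.

## III. UPLINK–DOWNLINK DUALITY FOR THE CAPACITY REGION

### A. The Two Capacity Regions

Messages are independent and uniform, and the average error probability is required to vanish. Let $\mathcal C_{\rm BC}(\mathcal S)$ be the capacity region of (1) under the constraint

$$\frac1n\sum_{t=1}^n\mathbb E[\mathbf X_t\mathbf X_t^T]\in\mathcal S, \tag{9}$$

where $\mathcal S$ is a constraint set of $m\times m$ matrices. Downward closure costs no generality, since $m$ dummy channel uses can make up any positive semidefinite deficit in (9).

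For the uplink with noise covariance $Q\succ0$ and input covariances $\Phi=(\Phi_1,\dots,\Phi_K)$, put

$$f(A)=\frac12\log\frac{|Q+\sum_{k\in A}H_k^T\Phi_kH_k|}{|Q|}. \tag{10}$$

Its capacity region $\mathcal C_{\rm MAC}(Q)$ under unit sum power consists of all $R\ge0$ for which some $\Phi$ with $\sum_k\operatorname{tr}\Phi_k\le1$ satisfies $R(A)\le f(A)$ for all $A$.

Given nonnegative weights, label the users so that $\mu_1\ge\dots\ge\mu_K$. Set $\mu_{K+1}=0$ and $\Delta_k=\mu_k-\mu_{k+1}$. Successive decoding gives the familiar formula

$$V(Q):=\max_{R\in\mathcal C_{\rm MAC}(Q)}\sum_k\mu_kR_k=\max_{\Phi}\sum_k\Delta_kf([k]). \tag{11}$$

We use the achievability result of [5], applied to the channels $H_kQ^{-1/2}$. For each $R\in\mathcal C_{\rm MAC}(Q)$ there is $S$ with $\operatorname{tr}(QS)\le1$ such that dirty-paper coding and time sharing achieve $R$ on the downlink with average covariance at most $S$. The matching converse [7] is included in Theorem 4 below, whose proof does not use Theorem 2.

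### B. A Minimax Game With Shared Budgets

Fix a family of nonempty sets of users that includes $[K]$. An *input split* and a *noise split* over this family are positive semidefinite tuples $(S_A)$ and $(Z_A)$ satisfying

$$\sum_AS_A\in\mathcal S,\qquad \sum_{A\ni k}Z_A(k,k)\preceq I\quad\text{for all }k. \tag{12}$$

Here $Z_A$ has one block row and one block column for each user in $A$.

These sets are chosen for their polars. Consider the constraint sets

$$\begin{aligned}
\mathcal Q&=\{(Q_A):\ 0\preceq Q_A\preceq Q\text{ for all }A,\text{ for some }Q\in\mathcal S^\circ\},\\
\mathcal P&=\{(\Psi_A):\ 0\preceq\Psi_A\preceq\operatorname{diag}(\Phi_k)_{k\in A}\text{ for all }A,\text{ for some }\Phi\text{ with }\textstyle\sum_k\operatorname{tr}\Phi_k\le1\}.
\end{aligned}\tag{13}$$

A tuple $(S_A)\succeq0$ lies in $\mathcal Q^\circ$ exactly when $\operatorname{tr}(Q\sum_AS_A)\le1$ for all $Q\in\mathcal S^\circ$, that is, when it is an input split. A tuple $(Z_A)\succeq0$ lies in $\mathcal P^\circ$ exactly when $\sum_k\operatorname{tr}(\Phi_k\sum_{A\ni k}Z_A(k,k))\le1$ for all feasible $\Phi$, that is, when it is a noise split. Hence the polars of the two sets in (12) are $\mathcal Q$ and $\mathcal P$.

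By the monotonicity of $c$, the dual game may be restricted to $Q_A=Q$ and $\Psi_A=\operatorname{diag}(\Phi_k)_{k\in A}$. The reversed link $A$ then has rate $f(A)$. Thus sharing the downlink budgets forces all reversed links to use the same noise and the same inputs, as the rate constraints of a multiple-access channel do.

*Theorem 2:* Let $H_1,\dots,H_K$ be arbitrary and let $\mathcal S$ be a constraint set.

(a) For $R\ge0$, the following are equivalent.

1. $R\in\mathcal C_{\rm BC}(\mathcal S)$.
2. For every positive definite noise split over the family of all nonempty sets, there is an input split satisfying (5).
3. $R\in\mathcal C_{\rm MAC}(Q)$ for every positive definite $Q\in\mathcal S^\circ$.

(b) For $\mu_1\ge\dots\ge\mu_K\ge0$,

$$\max_{R\in\mathcal C_{\rm BC}(\mathcal S)}\sum_k\mu_kR_k=\max_{(S_k)}\ \inf_{(Z_k)\succ0}\ \sum_k\Delta_k\,c(H_{[k]},S_k,Z_k)=\inf_{0\prec Q\in\mathcal S^\circ}V(Q), \tag{14}$$

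where $(S_k)$ and $(Z_k)$ are splits over the family $[1],\dots,[K]$. The payoff is jointly concave in the inputs and jointly convex in the noises, and the maximum and the infimum may be interchanged.

*Proof:* Theorem 1 with the target $\{r:r_A\ge R(A)\text{ for all }A\}$ shows that statements 2 and 3 are equivalent. Equation (8) gives the second equality in (14) and the interchange.

A code satisfying (9) satisfies $\operatorname{tr}(QS)\le1$ for each $Q\in\mathcal S^\circ$. The converse for a linear constraint therefore shows that statement 1 implies statement 3. It also shows that the left side of (14) is at most $w=\inf_QV(Q)$.

Now assume statement 3. Let $\mathcal V$ be the set of $S$ for which $R$ is achievable with average covariance at most $S$. This set is convex by time sharing, and it satisfies the hypothesis of Lemma 1 by [5]. Hence it meets $(1+\eta)\mathcal S$. Staying silent for a fraction $\eta/(1+\eta)$ of the time achieves $R/(1+\eta)$ under (9). Letting $\eta\to0$ gives statement 1.

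The same argument, applied to the set of $S$ under which a weighted rate of at least $w$ is achievable, completes (14). $\square$

When all weights equal one, only the link $[K]$ counts and (14) becomes (4). Under the power constraint $\operatorname{tr}S\le P$, the polar has largest element $I/P$, so the dual is a single maximization.

The scalar channel illustrates the mechanism. Let $n_k=1/H_k^2$, with $n_1>n_2$. Give the pair $\{1,2\}$ a fully correlated noise of level $n_2$, referred to the input, and give the group $\{1\}$ the remaining $n_1-n_2$. For this limiting split, the total power needed in (5) is

$$(n_1-n_2)(e^{2R_1}-1)+n_2(e^{2(R_1+R_2)}-1),$$

which is the known minimum power for the scalar broadcast channel.

### C. The Least Favorable Noises

Let $\mathcal S=\{S\succeq0:\operatorname{tr}(QS)\le1\}$ with $Q\succ0$. Assume that $\mu_K>0$ and that some $H_k\ne0$. Let $\Phi$ be a maximizer in (11), and define

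$$W_k=\Big(Q+\sum_{j\le k}H_j^T\Phi_jH_j\Big)^{-1},\qquad \Gamma_j=H_j\Big(\sum_{k\ge j}\Delta_kW_k\Big)H_j^T. \tag{15}$$

The gradient of the objective in (11) with respect to $\Phi_j$ is $\Gamma_j/2$. Let $\nu>0$ be the largest eigenvalue among the $\Gamma_j$. First-order optimality states that

$$\Gamma_j\preceq\nu I,\qquad \sum_j\operatorname{tr}(\Gamma_j\Phi_j)=\nu. \tag{16}$$

Since $\sum_{j\le k}H_j^T\Phi_jH_j=W_k^{-1}-Q$, the equality can be rewritten as

$$\sum_k\Delta_k\big(m-\operatorname{tr}(QW_k)\big)=\nu. \tag{17}$$

By (17) and (16), respectively, the matrices

$$S_k^\star=\frac{\Delta_k}{\nu}(Q^{-1}-W_k),\qquad Z_k^0=\frac{\Delta_k}{\nu}H_{[k]}W_kH_{[k]}^T \tag{18}$$

form an input split and a noise split.

The noise $Z_k^0$ may be singular. We therefore extend (3) by $c(H,S,Z)=\lim_{\eta\downarrow0}c(H,S,Z+\eta I)$, which may be infinite. Let $J(S,Z)$ be the payoff in (14), omitting the terms with $\Delta_k=0$. Call a noise split $Z$ *least favorable* if $J(S,Z)\le V(Q)$ for every input split $S$.

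*Theorem 3:* Let the input constraint be $\operatorname{tr}(QS)\le1$ with $Q\succ0$, let all weights be positive, and let some $H_k$ be nonzero. Then $J(S^\star,Z)\ge V(Q)$ for every noise split $Z$. A noise split is least favorable if and only if $Z_k\succeq Z_k^0$ for all $k$. Each such split forms a saddle point with $S^\star$.

The proof is in Appendix A. For equal weights, this recovers the saddle points of [1, Theorem 2]. Summation by parts shows that $\sum_kS_k^\star$ is also the sum of the dirty-paper covariances found in [15].

## IV. DUALITY WITH SHARED ENTANGLEMENT

An *assisted code* may use a quantum state of any finite dimension, shared among all terminals and independent of the messages and the noise. Each encoder measures its share. The measurement depends on the messages held by that encoder and has finitely many outcomes, each of which is an input sequence. Each decoder measures its share in a way that depends on its channel output. The channels remain classical, and input constraints are averaged over messages and outcomes.

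Two standard facts are used [22]. First, the joint state of all other terminals, including their messages and outcomes, is independent of the message of an encoder whose outcome is not revealed. Second, for a classical vector $\mathbf V$ and a quantum system $E$, the conditional entropy $h(\mathbf V|E)=h(\mathbf V)-I(\mathbf V;E)$ and the associated mutual informations obey the chain rule and data processing. In particular, conditioning does not increase entropy.

### A. The Downlink

The matrices (15) define a degraded channel, as in [8], to which an entropy power inequality can be applied, as in [7]. The version needed here is a special case of De Palma's inequality with quantum conditioning [23]. Appendix B contains a proof for completeness.

*Lemma 2:* Let $\mathbf X$ be a finitely valued random vector, possibly correlated with a finite-dimensional quantum system $E$. Let $\mathbf G_0$ and $\mathbf G$ be nondegenerate zero-mean Gaussian vectors, independent of each other and of $(\mathbf X,E)$. For $\mathbf V=\mathbf X+\mathbf G_0$ and $0<\lambda<1$,

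$$h(\sqrt\lambda\,\mathbf V+\sqrt{1-\lambda}\,\mathbf G\,|\,E)\ge\lambda h(\mathbf V|E)+(1-\lambda)h(\mathbf G). \tag{19}$$

*Theorem 4:* For every channel (1) and every constraint set $\mathcal S$, the assisted capacity region equals $\mathcal C_{\rm BC}(\mathcal S)$. Thus Theorem 2 holds for assisted downlink codes, with $\mathcal C_{\rm MAC}(Q)$ still denoting the unassisted uplink region.

*Proof:* Fix a positive definite $Q\in\mathcal S^\circ$. We show that every rate tuple achieved with assistance lies in $\mathcal C_{\rm MAC}(Q)$. The achievability part of Theorem 2 then gives the equality of regions. Since $\mathcal C_{\rm MAC}(Q)$ is compact, convex and downward closed, it suffices to prove $\sum_j\mu_jR_j\le V(Q)$ for distinct positive weights. We may assume that some $H_k\neq0$.

All vectors below are blocks of length $n$. Let $\mathbf G_k$ be independent Gaussian noises with i.i.d. letters of covariance $\Delta_kW_k/\nu$, and put

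$$\mathbf V_j=\frac1{\sqrt{\mu_j}}\Big(\mathbf X+\sum_{k\ge j}\mathbf G_k\Big).$$

The noise in $\sqrt{\mu_j}H_j\mathbf V_j$ has per-letter covariance $\Gamma_j/\nu\preceq I$. Hence the output of receiver $j$ can be simulated from $\mathbf V_j$.

Let $B$ comprise the shares of all receivers, let $M_j$ be the messages, and put $E_j=(B,M_1,\dots,M_j)$. The message $M_j$ is independent of $E_{j-1}$. Fano's inequality and data processing give

$$nR_j-o(n)\le I(M_j;\mathbf V_j|E_{j-1})=h(\mathbf V_j|E_{j-1})-h(\mathbf V_j|E_j). \tag{20}$$

For $j<K$, Lemma 2 with $\lambda=\mu_{j+1}/\mu_j$ gives

$$\mu_jh(\mathbf V_j|E_j)\ge\mu_{j+1}h(\mathbf V_{j+1}|E_j)+\Delta_jh(\mathbf G_j/\sqrt{\Delta_j}).$$

For $j=K$, the same inequality without the first term on the right follows by conditioning on $\mathbf X$. Multiplying (20) by $\mu_j$ and summing, the conditional entropies telescope:

$$n\sum_j\mu_jR_j-o(n)\le\mu_1h(\mathbf V_1)-\frac n2\sum_j\Delta_j\log|2\pi eW_j/\nu|. \tag{21}$$

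Let $C$ be the average per-letter second-moment matrix of $\mathbf V_1$. By the input constraint and (17),

$$\operatorname{tr}(QC)\le\frac1{\mu_1}\Big(1+\frac1\nu\sum_k\Delta_k\operatorname{tr}(QW_k)\Big)=\frac m\nu.$$

The maximum entropy bound and the arithmetic–geometric mean inequality give $h(\mathbf V_1)\le\frac n2\log|2\pi eQ^{-1}/\nu|$. Since $\mu_1=\sum_j\Delta_j$, the right side of (21) is at most $n\sum_j\Delta_jf([j])=nV(Q)$. $\square$

### B. Duality Within a Factor $e$ in Power

From now on all noises have identity covariance and the sum power is $P$. Accordingly, (10) and (11) are read with $Q=I$ and $\sum_k\operatorname{tr}\Phi_k\le P$. Let $\mathcal C(P)$ be the downlink region, with or without assistance. It is also the unassisted uplink region. Let $\mathcal U^*(P)$ be the assisted uplink region, and write

$$\Sigma_k=H_k^T\Phi_kH_k,\qquad \Sigma_A=\sum_{k\in A}\Sigma_k.$$

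Entangled transmitters can produce correlated inputs, so the received power can be $K$ times larger than with independent inputs. A bound on the output covariance would therefore lose a factor $K$. To avoid this loss, we bound separately the information in a noisier copy of the output and the information that remains given that copy.

*Theorem 5:* For any number of users and antennas, all channel matrices and all $P>0$,

$$\mathcal C(P)\subseteq\mathcal U^*(P)\subseteq\mathcal C(eP).$$

The assisted uplink sum capacity exceeds the downlink sum capacity by at most $m/2$ nats.

*Proof:* The first inclusion is clear. For the second, consider an assisted code of length $n$. Let $\Phi_k$ be the average second-moment matrix of user $k$, and let $\mathbf U_k=H_k^T\hat{\mathbf X}_k$ be its received block. Let $E_A$ consist of the receiver's share together with the messages and inputs of the users outside $A$. Then $E_A$ is independent of $M_A=(M_k)_{k\in A}$.

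For an independent Gaussian noise $\mathbf N$ with i.i.d. letters of covariance $T\succ0$, this independence gives

$$I(M_k;\mathbf U_k+\mathbf N,E_{\{k\}})\le h(\mathbf U_k+\mathbf N)-h(\mathbf N)\le\frac n2\log\frac{|T+\Sigma_k|}{|T|}\le\frac n2\operatorname{tr}(T^{-1}\Sigma_k). \tag{22}$$

Fix $A$ and $T\succ I$. Put $\mathbf Y_A=\sum_{k\in A}\mathbf U_k+\hat{\mathbf Z}$ and $\mathbf Y'=\mathbf Y_A+\mathbf Z'$, where $\mathbf Z'$ is independent Gaussian noise with i.i.d. letters of covariance $T-I$. By Fano's inequality,

$$nR(A)-o(n)\le I(M_A;\mathbf Y_A,E_A)\le I(M_A;\mathbf Y',E_A)+I(M_A;\mathbf Y_A|\mathbf Y',E_A). \tag{23}$$

The first term is at most $\sum_{k\in A}I(M_k;\mathbf Y',E_A,M_{A\setminus\{k\}})$. The observation in the $k$th summand can be formed from $(\mathbf U_k+\hat{\mathbf Z}+\mathbf Z',E_{\{k\}})$. By (22), the sum is at most $\frac n2\operatorname{tr}(T^{-1}\Sigma_A)$.

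For the second term, $h(\mathbf Y_A|\mathbf Y',E_A)\le h(\mathbf Z')$. Conditioning on all inputs gives

$$h(\mathbf Y_A|\mathbf Y',E_A,M_A)\ge h(\hat{\mathbf Z}|\hat{\mathbf Z}+\mathbf Z')=h(\hat{\mathbf Z})+h(\mathbf Z')-h(\hat{\mathbf Z}+\mathbf Z').$$

So the second term is at most $\frac n2\log|T|$.

Let $T$ decrease to $I+\Sigma_A$, and pass to a subsequence of codes along which $\Phi$ converges. For the limit $\Phi$ and all $A$,

$$R(A)\le\frac12\log|I+\Sigma_A|+\frac12\operatorname{tr}\big(\Sigma_A(I+\Sigma_A)^{-1}\big). \tag{24}$$

The trace is at most $m$, which proves the statement on sum capacity. Finally, $e^x\le1+(e-1)x$ on $[0,1]$. Hence each eigenvalue $s$ of $\Sigma_A$ satisfies $(1+s)e^{s/(1+s)}\le1+es$, and (24) is at most $\frac12\log|I+e\Sigma_A|$. $\square$

### C. When Duality Is Exact

The first inclusion in Theorem 5 is usually strict. A correlation $\epsilon$ between two inputs raises the rates by order $\epsilon$, while producing it from weakly entangled qubits costs a rate of only $O(\epsilon^2\log(1/\epsilon))$.

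Trading a first-order gain against a smaller coordination cost is an idea of Noorzad, Effros and Langberg [24], who use a helper with access to the messages. Here there is no helper. The coordination comes from Winter's measurement compression [25], in a distributed form as in [26], with the messages supplying the randomness.

Put $F_i=H_i^T\Phi_i^{1/2}$ and $\hat{\mathbf X}_i=\Phi_i^{1/2}\xi_i$. Let $p_0$ be the law under which $\xi_1,\dots,\xi_K$ are independent standard Gaussian vectors. For users $j<k$, unit vectors $u,v$ and $0<\epsilon<1$, define

$$p_\epsilon(\xi)=p_0(\xi)\big(1+\epsilon\operatorname{sgn}(u^T\xi_j)\operatorname{sgn}(v^T\xi_k)\big). \tag{25}$$

Each $\xi_i$ is still standard Gaussian. Let

$$r_i(\epsilon)=I(\xi_i;\hat{\mathbf Y}\,|\,\xi_{i+1},\dots,\xi_K)$$

under this law. Let $\beta(\epsilon)$ be the binary entropy of $(1-\sqrt{1-\epsilon^2})/2$, so that $\beta(\epsilon)=O(\epsilon^2\log(1/\epsilon))$. The following is proved in Appendix C.

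*Lemma 3:* Suppose that $\sum_i\operatorname{tr}\Phi_i\le P$ and that $r_j(\epsilon),r_k(\epsilon)>\beta(\epsilon)$. Then $\mathcal U^*(P)$ contains the tuple with $R_i=r_i(\epsilon)-\beta(\epsilon)$ for $i\in\{j,k\}$ and $R_i=r_i(\epsilon)$ otherwise. Only transmitters $j$ and $k$ need to share entanglement.

*Theorem 6:* Let all weights be positive, and let $\Phi$ maximize the unassisted weighted uplink rate at sum power $P$. If $\Sigma_j\Sigma_k\ne0$ for some $j\ne k$, then

$$\max_{R\in\mathcal U^*(P)}\sum_i\mu_iR_i>\max_{R\in\mathcal C(P)}\sum_i\mu_iR_i.$$

*Proof:* The hypothesis says that $F_j^TF_k\ne0$ for some $j\neq k$. Let $k$ be the largest index occurring in such a pair. Every later $F_i$ is orthogonal to all the others, so $W_iF_k=W_kF_k$ for $i\ge k$.

With $F=[F_1\ \cdots\ F_k]$, we have $F^TW_kF=I-(I+F^TF)^{-1}$. If $F_j^TW_kF_k$ vanished for all $j<k$, this identity would make $F_j^TF_k$ vanish for all $j<k$ as well. Hence there are $j<k$ and unit vectors $u,v$ with

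$$\gamma:=u^TF_j^TW_kF_kv>0.$$

Use these in (25). Then $\mathbb E[\xi_j\xi_k^T]=\frac2\pi\epsilon\,uv^T$, and apart from this block and its transpose the second moments are unchanged. Also $D(p_\epsilon\|p_0)\le\epsilon^2$, by $\log(1+x)\le x$.

Let $\mathbf Y_{[i]}=\sum_{l\le i}F_l\xi_l+\hat{\mathbf Z}$, and let $q_i$ be its density under $p_0$, which is $\mathcal N(0,W_i^{-1})$. Under $p_\epsilon$,

$$h(\mathbf Y_{[i]}|\xi_{i+1},\dots,\xi_K)=\mathbb E[-\log q_i(\mathbf Y_{[i]})]-\theta_i,$$

where $\theta_i$ is the conditional divergence from $q_i$. The chain rule and data processing give $0\le\theta_i\le\epsilon^2$. As $-\log q_i$ is quadratic,

$$\sum_{l\le i}r_l(\epsilon)=f([i])+\frac2\pi\gamma\epsilon\,\mathbf 1\{i\ge k\}-\theta_i. \tag{26}$$

In particular, $r_j(\epsilon)$ and $r_k(\epsilon)$ have positive limits as $\epsilon\to0$, because $F_j,F_k\ne0$. So Lemma 3 applies for small $\epsilon$. Multiplying (26) by $\Delta_i$ and summing, the weighted rate exceeds the unassisted maximum by at least

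$$\frac2\pi\mu_k\gamma\epsilon-\mu_1\epsilon^2-(\mu_j+\mu_k)\beta(\epsilon). \tag{27}$$

This is positive for small $\epsilon$. $\square$

For example, take $H_1=H_2=1$ and $\Phi_1=\Phi_2=5$, so that $\gamma=5/11$. With $\epsilon=0.03$, (27) gives a sum rate gain above $0.003$ nat. The guaranteed gain is small, but it suffices to decide when duality is exact.

*Corollary 1:* If $H_jH_k^T=0$ for all $j\ne k$, then $\mathcal U^*(P)=\mathcal C(P)$ for every $P$. Otherwise $\mathcal U^*(P)$ is strictly larger for all sufficiently large $P$, and for every $P>0$ if each user has one antenna.

*Proof:* Inequality (22) with $T=I$ gives $R_k\le f(\{k\})$ for assisted codes. For orthogonal channels $f(A)=\sum_{k\in A}f(\{k\})$, which proves the first statement.

Otherwise, say $H_1H_2^T\ne0$, and silence the other users. Use weights $(t,1-t)$, with $t$ in a closed interval. The set $\mathcal M$ of pairs $(t,\Phi)$ in which $\Phi$ is a maximizer is compact and has nonempty convex fibers. It is therefore connected.

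Take $t\in[1/3,2/3]$. Uniformly in feasible $\Phi$, we have $f(A)\le\frac12\operatorname{rank}(\Sigma_A)\log P+O(1)$ as $P\to\infty$. White inputs of equal power attain $\frac12\operatorname{rank}(H_A)\log P-O(1)$ for all $A$. So, for large $P$:

- every maximizer has $\operatorname{rank}(\Sigma_1+\Sigma_2)=\operatorname{rank}H_{[2]}$;
- at $t=2/3$, every maximizer has $\operatorname{rank}\Sigma_1=\operatorname{rank}H_1$;
- at $t=1/3$, every maximizer has $\operatorname{rank}\Sigma_2=\operatorname{rank}H_2$.

Suppose that $\Sigma_1\Sigma_2=0$ throughout $\mathcal M$. The ranks of $\Sigma_1$ and $\Sigma_2$ are lower semicontinuous and then have a constant sum. They are thus continuous, and hence constant on $\mathcal M$. So the range of each $\Sigma_i$ is the whole row space of $H_i$, which forces $H_1H_2^T=0$. This contradiction shows that Theorem 6 applies at some $t$.

With single antennas, take $t\in[0,1]$ and any $P>0$. The maximizers at the two endpoints are $(0,P)$ and $(P,0)$. By connectedness, some maximizer has $\Phi_1=\Phi_2$. Necessarily $0<t<1$ and $\Phi_1>0$, and Theorem 6 applies. $\square$

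## V. CONCLUSION

The least-favorable-noise description of the Gaussian vector broadcast channel extends to the entire private-message capacity region once the groups of receivers share their input and noise budgets. The resulting game is concave–convex, and its polar is the reciprocal multiple-access channel.

It was argued in [1] that the minimax description is more general than uplink–downlink duality. Convex input constraints do not separate the two if the uplink noise is allowed to be uncertain. Entanglement does: the minimax formula still gives the downlink region, while the uplink region can grow. Under a sum power constraint this growth is limited to a factor $e$ in power. The best such factor remains open.

## APPENDIX A
## PROOF OF THEOREM 3

Fix $k$ with $\Delta_k>0$. Abbreviate $t=\Delta_k/\nu$, $H=H_{[k]}$, $W=W_k$ and $\Psi_k=\operatorname{diag}(\Phi_1,\dots,\Phi_k)$.

*The input split.* Let $T=\Psi_k^{1/2}HQ^{-1}H^T\Psi_k^{1/2}$ have eigenvalues $\tau_i$. Then $f([k])=\frac12\sum_i\log(1+\tau_i)$, and the matrix inversion lemma gives

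$$\Psi_k^{1/2}Z_k^0\Psi_k^{1/2}=tT(I+T)^{-1},\qquad \Psi_k^{1/2}HS_k^\star H^T\Psi_k^{1/2}=tT^2(I+T)^{-1}.$$

Send a Gaussian input of covariance $S_k^\star$ through the link with noise $Z_k\succ0$. Multiply the output by $\Psi_k^{1/2}$ and pass to an eigenbasis of $T$. The signal components are independent, with variances $t\tau_i^2/(1+\tau_i)$. The noise components have variances $tz_i$, where $t\sum_iz_i=\operatorname{tr}(\Psi_kZ_k)$. By data processing and the independence of the signal components,

$$c(H,S_k^\star,Z_k)\ge\frac12\sum_{i:\tau_i>0}\log\Big(1+\frac{\tau_i^2}{(1+\tau_i)z_i}\Big)\ge\frac12\sum_i\Big[\log(1+\tau_i)-z_i+\frac{\tau_i}{1+\tau_i}\Big].$$

The last step uses the tangent of a convex function of $z_i$ at $\tau_i/(1+\tau_i)$.

Multiply by $\Delta_k$ and sum over $k$. By (16), $\sum_k\operatorname{tr}(\Psi_kZ_k^0)=1$, so

$$J(S^\star,Z)\ge V(Q)-\frac\nu2\Big(\sum_k\operatorname{tr}(\Psi_kZ_k)-1\Big). \tag{28}$$

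By taking limits, this holds for every positive semidefinite tuple $Z$. For a noise split the sum in (28) is at most $1$, which proves the first statement.

*Sufficiency.* If $Z_k\succeq tHWH^T$, link $k$ is a degraded version of the channel that adds noise of covariance $tW$ to the input. The tangent of $\log|\cdot|$ at $S_k^\star+tW=tQ^{-1}$ gives

$$c(H,S_k,Z_k)\le\frac12\log\frac{|S_k+tW|}{|tW|}\le f([k])+\frac1{2t}\operatorname{tr}\big(Q(S_k-S_k^\star)\big).$$

Multiply by $\Delta_k$ and sum. Since $\sum_k\operatorname{tr}(QS_k)\le1=\sum_k\operatorname{tr}(QS_k^\star)$, we obtain $J(S,Z)\le V(Q)$.

*Necessity.* Let $Z$ be least favorable. For $\Delta_k>0$, the range of $Z_k$ contains that of $H$, since otherwise a positive definite input would have infinite payoff. Restrict each such link to the range of $Z_k$. Then $J(\cdot,Z)$ is smooth, and $S^\star$ maximizes it. First-order optimality gives

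$$\Delta_kH^T(Z_k+HS_k^\star H^T)^{-1}H\preceq\nu'Q,\qquad \nu'=2\,\frac{d}{ds}J(sS^\star,Z)\Big|_{s=1}. \tag{29}$$

By (28), $J(sS^\star,Z)=J(S^\star,Z/s)\ge V(Q)-\frac\nu2(1/s-1)$ for all $s>0$, with equality at $s=1$. Hence $\nu'=\nu$. By Schur complements, (29) is then equivalent to $Z_k+HS_k^\star H^T\succeq tHQ^{-1}H^T$, which is $Z_k\succeq Z_k^0$. If $\Delta_k=0$, then $Z_k^0=0$ and there is nothing to prove. $\square$

## APPENDIX B
## PROOF OF LEMMA 2

The argument is Stam's heat-flow proof in the form used in [23]. After a linear change of coordinates, $\mathbf G$ is standard Gaussian in $\mathbb R^d$. Let $\mathbf V_t$ be $\sqrt\lambda\,\mathbf X$ plus independent Gaussian noise of covariance $\lambda\operatorname{Cov}(\mathbf G_0)+tI$, and put $\varphi(t)=h(\mathbf V_t|E)$.

The function $\varphi$ is defined and nondecreasing on an open interval containing $[0,\infty)$. It lies between the entropy of the noise and the entropy of a Gaussian vector with the covariance of $\mathbf V_t$. Hence $\varphi(t)-\frac d2\log(2\pi et)\to0$ as $t\to\infty$.

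Let $\Theta\sim\mathcal N(0,\tau I)$ and $\mathbf N\sim\mathcal N(0,wI)$ be independent of each other and of everything else, and let $0\le a\le1$. The observations $(\mathbf V_t+a\Theta,E)$ and $\mathbf N+(1-a)\Theta$ are conditionally independent given $\Theta$. Therefore

$$I(\Theta;\mathbf V_t+\mathbf N+\Theta,E)\le I(\Theta;\mathbf V_t+a\Theta,E)+I(\Theta;\mathbf N+(1-a)\Theta),$$

that is,

$$\varphi(t+w+\tau)-\varphi(t+w)\le\varphi(t+a^2\tau)-\varphi(t)+\frac d2\log\Big(1+\frac{(1-a)^2\tau}{w}\Big). \tag{30}$$

With $a=1$, this shows that the monotone function $\varphi$ is midpoint concave, hence concave. It is thus locally Lipschitz and has a right derivative $\varphi'$. With $a=\lambda$ and $\tau\downarrow0$, (30) gives

$$\varphi'(t+w)\le\lambda^2\varphi'(t)+\frac{(1-\lambda)^2d}{2w}.$$

Taking $t=\lambda s$ and $w=(1-\lambda)(1+s)$ shows that

$$g(s)=\varphi(1-\lambda+s)-\lambda\varphi(\lambda s)-(1-\lambda)\frac d2\log\big(2\pi e(1-\lambda)(1+s)\big)$$

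is nonincreasing for $s\ge0$. Its limit is $-\frac d2[\lambda\log\lambda+(1-\lambda)\log(1-\lambda)]$. Since $\varphi(0)=h(\mathbf V|E)+\frac d2\log\lambda$, the inequality $g(0)\ge g(\infty)$ is (19). $\square$

## APPENDIX C
## PROOF OF LEMMA 3

Write $r_i=r_i(\epsilon)$. Choose $\delta$ with $\beta(\epsilon)<\delta<\min(r_j,r_k)$, and let $L=\lceil e^{n\delta}\rceil$. Choose $R_i<r_i-\delta$ for $i\in\{j,k\}$. For the other users choose $R_i<r_i$, or use a single message if $r_i=0$.

Draw all codewords $\xi_i^n$ independently with standard Gaussian entries. Users $j$ and $k$ have $L$ codewords for each message, and the others have one. Fix the transmitted messages. Let $s(l)\in\{\pm1\}^n$ be the sequence of signs of $u^T\xi_j$ along the $l$th candidate codeword of user $j$. Define $s'(l')$ for user $k$ in the same way, using $v$.

*The state.* Let $D$ be the $n$th tensor power of the positive definite $2\times2$ matrix with entries $\frac12\sqrt{1+\epsilon ss'}$, where $s,s'\in\{\pm1\}$. Users $j$ and $k$ share the state $\sum_{s,s'}D_{ss'}|s\rangle|s'\rangle$, which consists of $n$ qubit pairs. Its reduced state $\rho=D^2$ is the $n$th power of a qubit state of entropy $\beta(\epsilon)$. Real symmetric measurement operators $\Lambda$ and $\Lambda'$ have joint probability $\operatorname{tr}(D\Lambda D\Lambda')$.

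*The measurements.* The vectors $\phi_l=2^{n/2}D|s(l)\rangle$ are i.i.d. unit vectors with $\mathbb E[\phi_l\phi_l^T]=\rho$. Put

$$\sigma=\frac1L\sum_l\phi_l\phi_l^T,\qquad \Lambda_l=\frac1L\sigma^{-1/2}\phi_l\phi_l^T\sigma^{-1/2},\qquad \tilde\Lambda_l=\frac{2^n}L|s(l)\rangle\langle s(l)|,$$

with inverses taken on the support. Then $\sum_l\Lambda_l\preceq I$.

User $j$ performs the measurement with operators $\Lambda_l$ and selects its $l$th candidate on outcome $l$. On the remaining outcome $I-\sum_l\Lambda_l$ it sends zero. User $k$ does the same with the primed objects. The operators $\tilde\Lambda_l$ serve only in the analysis, and they satisfy $\mathbb E\sum_l\tilde\Lambda_l=I$.

We compare the outcome probabilities $\pi(l,l')=\operatorname{tr}(D\Lambda_lD\Lambda'_{l'})$ with the weights

$$\tilde\pi(l,l')=\operatorname{tr}(D\tilde\Lambda_lD\tilde\Lambda'_{l'})=\frac1{L^2}\prod_{t=1}^n\big(1+\epsilon s_t(l)s'_t(l')\big). \tag{31}$$

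*Step 1: $\sigma$ is close to $\rho$.* Fix $\delta'\in(\beta(\epsilon),\delta)$. There is a typical projector $\Pi$ of rank at most $e^{n\delta'}$ with $\operatorname{tr}(\rho\Pi)\to1$. Every state $\omega$ satisfies the gentle measurement bound $\|\omega-\Pi\omega\Pi\|_1\le2\sqrt{1-\operatorname{tr}(\omega\Pi)}$ [22]. Also, $\mathbb E\|\sigma-\rho\|_2^2\le1/L$ by independence. Jensen's inequality and the Cauchy–Schwarz inequality give

$$\mathbb E\|\sigma-\rho\|_1\le4\sqrt{1-\operatorname{tr}(\rho\Pi)}+\sqrt{e^{n\delta'}/L}\to0. \tag{32}$$

*Step 2: $\pi$ is close to $\tilde\pi$.* Put $a_l=D\sigma^{-1/2}\phi_l/\sqrt L$ and $b_l=\phi_l/\sqrt L$. Then

$$\Omega_l:=D(\Lambda_l-\tilde\Lambda_l)D=a_la_l^T-b_lb_l^T.$$

We have $\sum_l\|a_l\|^2\le1$, $\sum_l\|b_l\|^2=1$ and $\sum_la_l^Tb_l=\operatorname{tr}(\rho^{1/2}\sigma^{1/2})$. Therefore

$$\sum_l\|a_l-b_l\|^2\le\|\rho^{1/2}-\sigma^{1/2}\|_2^2\le\|\rho-\sigma\|_1,$$

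where the last step is the Powers–Størmer inequality [27]. Since $\|\Omega_l\|_1\le\|a_l-b_l\|(\|a_l\|+\|b_l\|)$, it follows that $\sum_l\|\Omega_l\|_1\le2\|\rho-\sigma\|_1^{1/2}$.

Now $\pi(l,l')-\tilde\pi(l,l')=\operatorname{tr}(\Omega_l\Lambda'_{l'})+\operatorname{tr}(\tilde\Lambda_l\Omega'_{l'})$. Writing $\Omega^{\rm abs}=(\Omega^2)^{1/2}$, we obtain

$$\sum_{l,l'}|\pi-\tilde\pi|\le\sum_l\|\Omega_l\|_1+\sum_{l'}\operatorname{tr}\Big[\Big(\sum_l\tilde\Lambda_l\Big)(\Omega'_{l'})^{\rm abs}\Big].$$

The two codebooks are independent, so the last sum has expectation $\mathbb E\sum_{l'}\|\Omega'_{l'}\|_1$. By (32),

$$\mathbb E\sum_{l,l'}|\pi(l,l')-\tilde\pi(l,l')|\to0. \tag{33}$$

*Step 3: decoding.* Each user sends its selected codeword multiplied by $\Phi_i^{1/2}$, unless the resulting energy exceeds $n(\operatorname{tr}\Phi_i+\eta)$. In that case it sends zero and we count an error. The receiver decodes the selected codewords in the order $K,\dots,1$. For user $i$ it applies a threshold test to the information density between $\xi_i$ and $(\hat{\mathbf Y},\xi_{i+1},\dots,\xi_K)$ under $p_\epsilon$.

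Let $\chi(l,l')\in[0,1]$ be the probability of success given the codebooks and the outcomes. By (33), the average success probability is at least

$$\mathbb E\sum_{l,l'}\pi\chi\ge\mathbb E\sum_{l,l'}\tilde\pi\chi-o(1).$$

The product in (31) is the likelihood ratio of $p_\epsilon^n$ to $p_0^n$. So the last expectation is the success probability in a classical experiment. In that experiment the $K$ selected codewords are jointly i.i.d. according to $p_\epsilon$, and all other codewords are independent of them and have the correct marginals.

Every codebook with more than one codeword has rate below $r_i\le I(\xi_i;\hat{\mathbf Y},\xi_{i+1},\dots,\xi_K)$. Place the threshold $n\zeta_i$ with $\zeta_i$ between the codebook rate and $r_i$. By the law of large numbers, the selected codeword passes its test and meets the energy limit with probability tending to one. Each other codeword passes with probability at most $e^{-n\zeta_i}$. The union bound shows that the success probability tends to one.

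Some choice of codebooks therefore achieves the rates with sum power at most $P+K\eta$. Time sharing with silence restores the power $P$. Letting $\eta\downarrow0$ and $\delta\downarrow\beta(\epsilon)$, and raising the rates to their limits, completes the proof. $\square$

## REFERENCES

[1] W. Yu, "Uplink–downlink duality via minimax duality," *IEEE Trans. Inf. Theory*, vol. 52, no. 2, pp. 361–374, 2006.

[2] H. Sato, "An outer bound to the capacity region of broadcast channels," *IEEE Trans. Inf. Theory*, vol. 24, no. 3, pp. 374–377, 1978.

[3] G. Caire and S. Shamai, "On the achievable throughput of a multiantenna Gaussian broadcast channel," *IEEE Trans. Inf. Theory*, vol. 49, no. 7, pp. 1691–1706, 2003.

[4] P. Viswanath and D. N. C. Tse, "Sum capacity of the vector Gaussian broadcast channel and uplink–downlink duality," *IEEE Trans. Inf. Theory*, vol. 49, no. 8, pp. 1912–1921, 2003.

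[5] S. Vishwanath, N. Jindal, and A. Goldsmith, "Duality, achievable rates, and sum-rate capacity of Gaussian MIMO broadcast channels," *IEEE Trans. Inf. Theory*, vol. 49, no. 10, pp. 2658–2668, 2003.

[6] W. Yu and J. M. Cioffi, "Sum capacity of Gaussian vector broadcast channels," *IEEE Trans. Inf. Theory*, vol. 50, no. 9, pp. 1875–1892, 2004.

[7] H. Weingarten, Y. Steinberg, and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, vol. 52, no. 9, pp. 3936–3964, 2006.

[8] M. Mohseni and J. M. Cioffi, "A proof of the converse for the capacity of Gaussian MIMO broadcast channels," in *Proc. IEEE Int. Symp. Inf. Theory*, 2006.

[9] W. Yu and T. Lan, "Transmitter optimization for the multi-antenna downlink with per-antenna power constraints," *IEEE Trans. Signal Process.*, vol. 55, no. 6, 2007.

[10] L. Zhang, R. Zhang, Y.-C. Liang, Y. Xin, and H. V. Poor, "On Gaussian MIMO BC-MAC duality with multiple transmit covariance constraints," *IEEE Trans. Inf. Theory*, vol. 58, no. 4, 2012.

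[11] A. Dotzler, M. Riemensberger, and W. Utschick, "Minimax duality for MIMO interference networks," *Information*, vol. 7, no. 2, 2016.

[12] K. Shen, K. M. Attiah, Y. Chen, and W. Yu, "Connections between quadratic transform for fractional programming and Schur complement," arXiv:2609.21730.

[13] S. Vishwanath, G. Kramer, S. Shamai, S. Jafar, and A. Goldsmith, "Capacity bounds for Gaussian vector broadcast channels," in *Multiantenna Channels: Capacity, Coding and Signal Processing*. Providence, RI: Amer. Math. Soc., 2003.

[14] D. N. C. Tse and P. Viswanath, "On the capacity of the multiple antenna broadcast channel," in the same volume as [13].

[15] K. Shen and W. Yu, "Lagrangian duality of capacity regions of broadcast and multiple-access channels," arXiv:2612.44370.

[16] Y. Yao and S. A. Jafar, "The capacity region of the broadcast channel with non-signaling assistance," arXiv:2607.27434.

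[17] F. Leditzky, M. A. Alhejji, J. Levin, and G. Smith, "Playing games with multiple access channels," *Nature Commun.*, vol. 11, art. 1497, 2020.

[18] U. Pereg, C. Deppe, and H. Boche, "The multiple-access channel with entangled transmitters," *IEEE Trans. Inf. Theory*, vol. 71, 2025.

[19] O. Fawzi and P. Fermé, "Multiple-access channel coding with non-signaling correlations," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[20] E. Telatar, "Capacity of multi-antenna Gaussian channels," *Eur. Trans. Telecommun.*, vol. 10, no. 6, pp. 585–595, 1999.

[21] S. N. Diggavi and T. M. Cover, "The worst additive noise under a covariance constraint," *IEEE Trans. Inf. Theory*, vol. 47, no. 7, pp. 3072–3081, 2001.

[22] M. M. Wilde, *Quantum Information Theory*, 2nd ed. Cambridge, U.K.: Cambridge Univ. Press, 2017.

[23] G. De Palma, "The entropy power inequality with quantum conditioning," *J. Phys. A*, vol. 52, art. 08LT03, 2019.

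[24] P. Noorzad, M. Effros, and M. Langberg, "The unbounded benefit of encoder cooperation for the $k$-user MAC," *IEEE Trans. Inf. Theory*, vol. 64, no. 5, 2018.

[25] A. Winter, "'Extrinsic' and 'intrinsic' data in quantum measurements: Asymptotic convex decomposition of positive operator valued measures," *Commun. Math. Phys.*, vol. 244, pp. 157–185, 2004.

[26] T. A. Atif, M. Heidari, and S. S. Pradhan, "Faithful simulation of distributed quantum measurements with applications in distributed rate-distortion theory," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[27] R. T. Powers and E. Størmer, "Free states of the canonical anticommutation relations," *Commun. Math. Phys.*, vol. 16, pp. 1–33, 1970.
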